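# Long Convolutions are Comparable to Transformers Exactly When Token Selection is Predictable

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention can retrieve any earlier token on demand. We determine when a network without attention can do the same. We consider long convolutions, state space models (SSMs), Mamba, linear attention and their hybrids, with arbitrary token-wise nonlinearities. Their cost is the bandwidth, the number of bits per token delivered by the sequence-mixing layers.

Up to polylogarithmic factors, the answer is a single rule. With bandwidth $w$, a token can be retrieved exactly when, for every $\tau$, it already had conditional probability at least $1/(w\tau)$ about $\tau$ steps before it was requested. The lower bound holds for every distribution of requests. Fixed convolution filters attain it whenever the forecasts are computable from the tokens, so input-dependent gates bring no essential gain.

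For associative recall with drifting queries, we find the optimal exponent of the bandwidth at every depth. We also show that three convolution layers with $O(\log V)$ channels copy every string of length at most $V$. This repairs a published claim about SSMs that cannot hold for their original filters.

## 1 Introduction

Long convolutions and SSMs are widely used as inexpensive substitutes for attention (Poli et al., 2023; Gu & Dao, 2023). Their best documented weakness is recall. They have difficulty fetching an earlier token whose position depends on the input (Arora et al., 2023; Jelassi et al., 2024).

Nishikawa & Suzuki (2025) call this ability *dynamic token selection*. They ask whether fixed filters acquire it when interleaved with fully connected neural networks (FNNs). They claim that polylogarithmically many parameters suffice for input copying and associative recall, and they leave the comparison with Mamba and linear attention open. As we explain in Section 3.1, the lemma behind these two claims is false. The underlying question therefore remains:

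> *Which selections can be performed without attention, and at what width and depth?*

The answer depends on how early a request can be predicted. A recurrent layer passes one state across a point in time. A long convolution passes a new vector at every later step, so it can deliver about $w\tau$ bits of the past during the next $\tau$ steps. However, these bits are determined before the requests in those steps are seen. We prove that this constraint, imposed at every time scale, is the only obstruction.

Our contributions are as follows.

1. **The optimal error.** We express the optimal error on a selection task through one statistic of its request distribution (Theorem 4.3). The lower bound covers all attention-free networks, and the upper bound uses only fixed $0/1$ filters.
2. **The optimal depth.** Suppose that there are $V$ keys and that a query can reach about $\tau^\gamma$ of them in $\tau$ steps. The optimal bandwidth at depth $M$ is $V^{1/(1+\gamma^{-1}+\dots+\gamma^{-(M-1)})}$, up to polylogarithmic factors (Theorem 3.3).
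3. **Copying in constant depth.** Filters $\cos(2\pi aj^2)$ and $\sin(2\pi aj^2)$ allow exact copying of strings of unknown length with three layers. The bandwidth is optimal up to a constant for polynomially large vocabularies (Theorem 3.2).

**Other related works.** Known recall bounds for recurrent models compare the state size with the context length (Jelassi et al., 2024; Arora et al., 2024; Koren et al., 2026). Zubić et al. (2026) prove a depth hierarchy for SSMs. These arguments use a small state, which long convolutions do not have. For one query that arrives without warning, our bound reduces to the familiar indexing argument; see, for example, Altabaa et al. (2026).

Arora et al. (2023) observe experimentally that gated convolutions need linear width for multi-query recall, and give a construction with nearly linearly many parameters. They obtain input-dependent shifts in constant depth by making the filters input-dependent. Our copying network obtains such a shift from fixed causal filters.

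Several of our tools are classical.

- The lower bounds draw on information transfer (Pătraşcu & Demaine, 2006) and round elimination (Miltersen et al., 1998).
- Hierarchies of buffers go back to Hennie & Stearns (1966), and periodic replay to broadcast disks (Acharya et al., 1995). Li & Wang (2025) use buffers of geometric sizes to simulate Turing machines by fixed-offset attention with chain of thought.
- The copying network combines the chirp identity of Bluestein (1970), the fact from radar that a frequency shift delays a chirp, and pyramid broadcasting (Viswanathan & Imielinski, 1996). Its lower bound adapts the broadcasting bound of Engebretsen & Sudan (2006).

**Notations.** We write $[N]=\{1,\dots,N\}$, and intervals of times contain only integers. Logarithms, entropy $H$ and mutual information $I$ are in base 2. The symbol $\lesssim$ hides constants, which may depend on $d$ and $\alpha$ in Section 3.2.

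## 2 The Definition of Attention-Free Networks

The input is a sequence of tokens $x_1,\dots,x_N$, each encoded in binary. A network of depth $M$ computes $h^1_t,\dots,h^M_t$ at each time $t$. Layer $\ell$ receives
$$e^\ell_t=(t,x_t,h^1_t,\dots,h^{\ell-1}_t),$$
and the output $y_t$ is a function of $e^{M+1}_t$. We use a narrow class for upper bounds and a broad class for lower bounds.

**(i) Convolution networks.** A layer with $D$ channels computes
$$h^\ell_t=\sum_{s\le t}H^\ell_{t-s}\odot f_\ell(e^\ell_s)\in\mathbb R^D .$$
The filter $H^\ell$ does not depend on the input. The maps $f_\ell$ and the output map are ReLU FNNs with skip connections. Each filter channel that we construct is described by $O(1)$ parameters. The *size* is the number of these parameters plus the number of nonzero weights.

**(ii) Attention-free networks.** A layer has an additive part and a recurrent part:
$$h^\ell_t=\Big(\sum_{s\le t}\varphi^\ell_{t,s}(e^\ell_s),\ \mathsf s^\ell_t\Big),\qquad \mathsf s^\ell_t=\psi^\ell(\mathsf s^\ell_{t-1},e^\ell_t).$$
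The sum is taken in a finite abelian group $G_\ell$. The state lies in a finite set $S_\ell$ and has a fixed initial value. All maps are arbitrary. The *bandwidth* is
$$B=\sum_{\ell=1}^M B_\ell,\qquad B_\ell=\log|G_\ell|+\log|S_\ell|\ge1 .$$

A convolution network with fixed-point numbers belongs to this class: take $G_\ell=(\mathbb Z/2^b\mathbb Z)^D$ for sufficiently large $b$. So do finite-precision Mamba, linear attention, nonlinear recurrent networks and all their hybrids. Bandwidth does not count the storage of past activations, which a long convolution may need during inference.

## 3 Synthetic Tasks: Input Copying and Associative Recall

### 3.1 Input Copying

The input consists of words $x_1,\dots,x_n\in\mathcal W$ and a special token COPY at time $n+1$. The length $n\le V$ is not announced. The network must output $x_j$ at time $n+j$, and each output becomes the next input token.

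We first explain why the filters $c_1\cos(\theta_1j)+c_2\sin(\theta_2j)$ of Nishikawa & Suzuki are insufficient.

**Proposition 3.1.** *Consider a real-valued network with these filters on $N$ tokens with entries in $[-1,1]$, and suppose that its window covers the sequence. Let $K$ bound its depth, its number of channels, the depth and width of its FNNs, and the logarithm of its weight bound. For every time $a$ and $\eta\in(0,1)$, there is a summary of $x_{\le a}$ with $\mathrm{poly}(K,\log N,\log\eta^{-1})$ bits which, together with the later tokens, determines all later outputs within $\eta$.*

Consequently, their dynamic token selection lemma is false. Their copying and recall theorems also fail with the constant decoding margin asserted in their proofs. Appendix C gives the details. We make no claim about their regression theorem.

The copying claim becomes true if we replace $j$ by $j^2$ in the filter and allow a third layer and skip connections.

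**Theorem 3.2.** *Let $V,|\mathcal W|\ge2$.*

1. *There is a convolution network with three layers that copies every string of length at most $V$ exactly. It has at most $4(\log V+1)$ channels per layer and size $\mathrm{polylog}(V|\mathcal W|)$. Its filters have the form $\cos(2\pi aj^2)$ or $\sin(2\pi aj^2)$, and it uses no positional encoding. After rounding the filters, it remains correct and has bandwidth $O(\log V\cdot\log(V|\mathcal W|))$.*
2. *Every attention-free network that copies all these strings has $B\ge\frac12\log V\cdot\log|\mathcal W|$.*

A purely recurrent network needs $V\log|\mathcal W|$ bits for this task (Jelassi et al., 2024). In our construction, the second layer repeatedly broadcasts the string as a sum of chirps. An FNN shifts their frequency by an amount proportional to $n$, and the third layer turns this shift into a delay of $n$. The proof is in Appendix C.

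### 3.2 Associative Recall

Fix an integer $d\ge1$ and $\alpha\in(0,1]$, and put $\gamma=\alpha d$. The keys form the grid $\{0,\dots,L\}^d$, which has $V=(L+1)^d\ge2$ points. The length $N$ is at least $V+\lceil V^{1/\gamma}\rceil$ and at most a fixed power of $V$.

A token is $x_t=(k_t,v_t,q_t)$. Here $k_t$ is a key or is empty, $v_t$ is a bit, and the query $q_t$ is a grid point. Each key is written at most once, and
$$\|q_s-q_t\|_\infty\le\lceil|s-t|^\alpha\rceil\qquad\text{for all }s,t. \tag{1}$$
Whenever $q_t=k_u$ for some $u\le t$, the network must output $v_u$. One attention head solves this task with polylogarithmic size, even without (1).

**Theorem 3.3.** *Let $\theta_M=(1+\gamma^{-1}+\dots+\gamma^{-(M-1)})^{-1}$.*

1. *Let $M\le\log V$ and $\epsilon\in(0,1/2)$. For every input distribution, some convolution network of depth $M$ answers all queries correctly with probability at least $1-\epsilon$. Its size and bandwidth are at most $V^{\theta_M}\mathrm{polylog}(V/\epsilon)$.*
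2. *For every $M$, there is an input distribution on which any attention-free network of depth $M$ that answers the last query with probability at least $2/3$ satisfies*
$$B\ge\frac{V^{\theta_M}}{18(4M)^d}.$$
3. *There is an input distribution on which this success probability requires $B\gtrsim V^{1-1/\gamma}$ at every depth, and $B\gtrsim V$ for purely recurrent networks.*

The two bounds have the same exponent for each number of layers. They give a transition at $\gamma=1$:

| Drift | Optimal bandwidth over all depths, up to polylogarithmic factors | Depth needed for polylogarithmic bandwidth |
|---|---|---|
| $\gamma<1$ | $1$ | $(1+o(1))\log\log V/\log(1/\gamma)$ |
| $\gamma=1$ | $1$ | $\Theta(\log V/\log\log V)$ |
| $\gamma>1$ | $V^{1-1/\gamma}$ | no depth suffices |

For example, a query moving at unit speed along a text can be followed with polylogarithmic bandwidth. A query moving across an image requires $\sqrt V$.

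The construction also covers *selective copying*, in which padding tokens must be omitted from the copy. Gu & Dao (2023) used this task to motivate input-dependent layers.

**Corollary 3.4.** *For every distribution of padded strings of length at most $V$, a convolution network of depth $O(\log V/\log\log V)$ and size $\mathrm{polylog}(V|\mathcal W|/\epsilon)$ solves selective copying with probability at least $1-\epsilon$.*

Both results are proved in Appendix D.

### 3.3 Convolutions Prefetch the Tokens That May Be Selected

Apart from Theorem 3.2, our upper bounds come from one construction. Each layer replays fewer tokens than the layer below, and replays them more often.

Token $u$ has a *record* $\rho_u\in\{0,1\}^b$, which encodes $(u,x_u)$. Fix integers $N=\tau_0\ge\tau_1\ge\dots\ge\tau_M=1$, with $N\ge2$. For $0\le k<M$ and $r\ge u$, a *test* $T_k(u,r)\in\{0,1\}$ decides at time $r$ whether token $u$ is worth keeping. The test $T_0$ depends only on $\rho_u$. For $k\ge1$, the test $T_k$ depends on $\rho_u$ and on data available at time $r$ after the first layer.

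We say that $u\le t$ is *anticipated* at time $t$ if $T_k(u,r)=1$ for all $k$ and all $r\ge u$ in $(t-\tau_k,t]$.

**Lemma 3.5 (Prefetching by Convolutions).** *Let $w\ge1$ and $\epsilon\in(0,1/2)$. Suppose that, on every admissible input and for every $k$, at most $w\tau_{k+1}$ tokens pass $T_k$ during any $2\tau_k$ consecutive times. Then there is a random convolution network of depth $M$, with $0/1$ filters and*
$$D\lesssim w\,b\,M^2\log^2N\,\log\epsilon^{-1}$$
*channels per layer, which produces a list of genuine records at every time. For every admissible input and every $u$ anticipated at $t$, the list at time $t$ contains $\rho_u$ with probability at least $1-\epsilon$.*

*The bandwidth is $O(MD\log N)$. If the tests have Boolean circuits of size $Q$, the size is $DQ\,\mathrm{poly}(M,\log N)$.*

The retained tokens may occupy arbitrary positions, and each time scale costs exactly one layer. The proof is in Appendix B.

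## 4 General Token Selection Problem

### 4.1 Problem setting

Let $N\ge2$ be a power of two. A token is $x_t=(z_t,v_t)$. The *control sequence* $z\in\mathcal Z^N$ has an arbitrary distribution. The values $v_t$ are uniform on a finite set $\mathcal V$, and independent of each other and of $z$.

A pointer $p_t\in[t]\cup\{\varnothing\}$ is determined by $z_{\le t}$. If $p_t\ne\varnothing$, we call $t$ a *request*, and its correct answer is $v_{p_t}$. Let $R>0$ be the expected number of requests. We measure
$$\mathrm{err}=\frac1R\,\mathbb E\,\#\{t:p_t\neq\varnothing,\ y_t\ne v_{p_t}\}.$$

### 4.2 Surprising requests

A *window* of scale $\tau\in\{1,2,4,\dots,N\}$ is a set $W=(a,a+2\tau]\cap[N]$, where $0\le a<N$ is a multiple of $\tau$. Its *forecast* is
$$\pi_W(u)=\frac{\mathbb E\big[\#\{t\in W:p_t=u\}\mid z_{\le a}\big]}{\mathbb E\big[\#\{t\in W:p_t\ne\varnothing\}\mid z_{\le a}\big]}\qquad(u\le a),$$
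with $0/0=0$. This is the probability, as judged at time $a$, that a typical request in $W$ points to $u$.

**Definition 4.1 (Surprise).** A request $t$ is *$w$-surprising in* a window $W\ni t$ if
$$p_t\le a\qquad\text{and}\qquad\pi_W(p_t)<\frac1{w\tau}.$$
Let $\sigma(w)$ be the expected number of requests that are $w$-surprising in some window, divided by $R$.

For the upper bound, the network must be able to evaluate the forecasts.

**Assumption 4.2.** Whether $p_t=u$ is a function of $(t,z_t,u,z_u)$, and $\pi_W(u)$ is a function of $(W,z_a,u,z_u)$.

The second condition follows from the first if $z$ is a Markov chain and $z_t$ indicates whether $t$ is a request. Let $Q$ bound the size of Boolean circuits that decide $p_t=u$ and $\pi_W(u)\ge1/(w\tau)$ from these arguments.

### 4.3 Selection Ability of Attention-Free Networks

**Theorem 4.3.** *Let $w\ge1$ and $\kappa=1-1/|\mathcal V|$.*

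1. *On every task, every attention-free network of bandwidth $B$ and any depth satisfies*
$$\mathrm{err}\ \ge\ \kappa\,\sigma(w)-\sqrt{\frac{2B\log N}{w}}.$$
2. *Under Assumption 4.2, for every $M\le\log N$ and $\epsilon\in(0,1/2)$, some convolution network of depth $M$ satisfies*
$$\mathrm{err}\ \le\ \kappa\,\sigma(w)+\epsilon,\qquad B\le wN^{1/M}\,\mathrm{polylog}(N|\mathcal Z||\mathcal V|/\epsilon).$$
*Its size obeys the same bound multiplied by $Q$.*

The proof is in Appendix E. Since $\kappa$ is the error of guessing, surprising requests can essentially only be guessed, while all other requests can be answered.

At depth $\log N/\log\log N$, the factor $N^{1/M}$ is logarithmic. The optimal error at bandwidth $B$ is therefore $\kappa\sigma(w)$, up to a small additive term, with $w$ within a polylogarithmic factor of $B$. The exponent $1/M$ cannot be improved; see the end of Appendix D.

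Taking $w=2B\log N/\epsilon^2$ in both parts compares all attention-free architectures at once.

**Corollary 4.4.** *Under Assumption 4.2, every attention-free network of bandwidth $B$ is matched, within error $2\epsilon$, by a convolution network of depth $O(\log N/\log\log N)$ and bandwidth $B\epsilon^{-2}\mathrm{polylog}(N|\mathcal Z||\mathcal V|/\epsilon)$.*

**Example.** Let $n\le V$ be powers of two. After reading $V$ values, the network must quote $V/n$ cyclic passages of length $n$. Each passage begins at an independent uniform position, revealed by its first request.

A window of scale $n$ starting just before a passage has forecast $1/V$. Hence $\sigma(w)=1$ for $w<V/n$.

Now let $w\ge4V/n$. Windows of scale $\tau\ge n$ have forecast $1/V$ and cause no surprise. For $\tau<n$, the requested token has forecast at least $1/(2\tau)$ if its passage began before the window, and at least $1/(2V)$ otherwise. A surprise thus requires $\tau<2V/w$ and a request among the first $2\tau$ of its passage. Hence $\sigma(w)\le4V/(wn)$.

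The required bandwidth is therefore $V/n$, up to polylogarithmic factors. This interpolates between multi-query recall ($n=1$) and copying ($n=V$).

## 5 Conclusion

The cost of token selection without attention is determined by the predictability of the requests. Fixed convolution filters are optimal up to polylogarithmic factors among all attention-free layers. They are also exponentially more efficient than purely recurrent layers on copying and on slowly drifting queries.

**Limitations and future work.** Our results concern representation and do not address training. Theorem 4.3 assumes that requests are independent of values, so it does not cover multi-hop retrieval or chain of thought. Its depth is optimal in the worst case, but copying shows that particular tasks need less. We do not know whether selective copying is possible with constant depth and polylogarithmic size.

# Appendix

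## A Auxiliary Lemmas

For a layer $\ell$, a time $a$ and a nonempty set $J\subseteq(a,N]$, define the *message*
$$Y^\ell(a,J)=\Big(\mathsf s^\ell_a,\ \Big(\sum_{s\le a}\varphi^\ell_{t,s}(e^\ell_s)\Big)_{t\in J}\Big).$$

**Lemma A.1.** *The message depends only on $x_{\le a}$ and takes at most $2^{|J|B_\ell}$ values. For $t\in J$, the message and $(e^\ell_s)_{a<s\le t}$ determine $h^\ell_t$. If $J=(a,a']$, the messages of all layers and $x_{a+1},\dots,x_t$ determine $y_t$ for each $t\in J$.*

*Proof.* The first claim is immediate. To obtain $h^\ell_t$, add the terms with $s>a$ and run the recurrence from time $a$. The last claim follows by induction on $\ell$. ∎

**Lemma A.2.** *If $v$ is uniform on $\mathcal V$, then $\mathbb P(y=v)\le1/|\mathcal V|+\sqrt{I(v;y)/2}$.*

*Proof.* Apply Pinsker's inequality to the joint law and the product of the marginals. ∎

We also use three exact ReLU constructions. First, each Boolean gate has constant size. Second, for a bit $\beta$ and $|y|\le C$,
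$$\beta y=\mathrm{ReLU}(y-C(1-\beta))-\mathrm{ReLU}(-y-C(1-\beta)).$$
This allows multiplication of a bounded real by a number given in binary.

Third, suppose that $y$ is within $1/4$ of an integer in $[0,2^b)$. The leading digit of that integer is $2(y-2^{b-1}+3/4)$ clipped to $[0,1]$. Subtracting its contribution and repeating gives all digits with size $O(b)$.

## B Proof of Lemma 3.5

It suffices to achieve success probability $1/2$, since we can run $\lceil\log\epsilon^{-1}\rceil$ independent copies in parallel.

**Random choices.** Put $P_0=N$. For $k\ge1$, put $P_k=1$ if $\tau_k=1$. Otherwise, choose $P_k$ independently and uniformly among the primes in $(\tau_k/2,\tau_k]$. By Chebyshev's estimate, there are $\gtrsim\tau_k/\log\tau_k$ such primes. An integer $0<|\Delta|<N$ has at most $\log N$ prime divisors. Hence, for an absolute constant $C\ge1$,
$$\mathbb P(P_k\text{ divides }\Delta)\le C\log^2N/\tau_k\qquad(k\ge1). \tag{2}$$

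Set $K=\lceil4CwM^2\log^2N\rceil$. Independently, choose $g:[N]\to[K]$ from the affine hash family of Carter & Wegman (1979). It satisfies $\mathbb P(g(u)=g(u'))\le1/K$ for $u\ne u'$.

**Schedules.** For $n\ge0$, define $R_0(n)=n$ and $R_k(n)=R_{k-1}(n)\bmod P_k$. Induction on $k$ gives
$$R_k(n-i)=R_k(n)-i\qquad(0\le i\le R_k(n)). \tag{3}$$
Let $Z_k=\{n:R_k(n)=0\}$. Call time $r$ *$k$-scheduled for $u$* if $r-u\in Z_k$.

If $n\in Z_j\setminus Z_{j-1}$, then $R_{j-1}(n)$ is a positive multiple of $P_j$. By (3), none of the preceding $P_j-1$ integers belongs to $Z_j$. For $j\le k$, the elements of $Z_j\setminus Z_{j-1}$ are therefore more than $\tau_k/2$ apart. Since $Z_0=\{0\}$, we obtain
$$\text{any }2\tau_k\text{ consecutive times include at most }4k+1\text{ that are }k\text{-scheduled for }u. \tag{4}$$

**The network.** Each layer has $K$ lanes of $b+1$ channels. The filter of layer $k+1$ equals $1$ at the lags $0,P_{k+1},2P_{k+1},\dots$ that are smaller than $P_k$, and equals $0$ elsewhere.

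At each time, a lane is fed either zero or one vector $(1,\rho_u)$. Its output is a sum of such vectors, and its first coordinate $c\le N$ counts them. Call the output *clean* if $c\ge1$ and every other coordinate is $0$ or $c$. This happens exactly when all summands are equal, and their record can then be read.

At time $u$, feed $(1,\rho_u)$ to lane $g(u)$ of layer 1 if $u$ passes $T_0$. For $1\le k<M$, suppose that a lane of layer $k$ is clean at time $r$, with record $\rho_u$. Feed $(1,\rho_u)$ to the same lane of layer $k+1$ if $r$ is $k$-scheduled for $u$ and $T_k(u,r)=1$. In all other cases, feed zero.

The final list consists of the records in the clean lanes of layer $M$. Appendix A gives the stated size bound, and each channel needs $O(\log N)$ bits.

**Delivery.** Fix an input and a token $u$ anticipated at $t$. Put $r_k=t-R_k(t-u)$, so that $r_0=u$ and $r_M=t$.

By (3), time $r_k$ is $k$-scheduled for $u$. Also $t-r_k<P_k\le\tau_k$, so $T_k(u,r_k)=1$. Finally, $r_{k+1}-r_k$ is a multiple of $P_{k+1}$ in $[0,P_k)$. Thus, if $\rho_u$ is fed to layer $k+1$ at time $r_k$, it is a summand of the output at time $r_{k+1}$.

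Delivery can fail only if one of these outputs is not clean. Consider the first such $k$. Some token $u'\ne u$ with $g(u')=g(u)$ was fed to layer $k+1$ at a time $r'$, and contributes at time $r_{k+1}$. Then:

- $r'\in(t-2\tau_k,t]$, the time $r'$ is $k$-scheduled for $u'$, and $T_k(u',r')=1$;
- $r'\ne r_k$, because a lane is fed only one record at a time;
- $P_{k+1}$ divides $r'-r_k$.

By the hypothesis and (4), at most $(4k+1)w\tau_{k+1}$ pairs $(u',r')$ satisfy the first condition. These pairs and $r_k$ are determined by the input and $P_1,\dots,P_k$. They are therefore independent of $g$ and $P_{k+1}$. By (2), the failure probability is at most
$$\sum_{k=0}^{M-1}(4k+1)w\tau_{k+1}\cdot\frac1K\cdot\frac{C\log^2N}{\tau_{k+1}}\le\frac{2CwM^2\log^2N}{K}\le\frac12.\qquad∎$$

## C Proof of Proposition 3.1 and Theorem 3.2

### C.1 Proof of Proposition 3.1

Let $f_s$ be the input of one channel at time $s$. By the angle addition formulas, the prefix influences the later outputs of this channel only through
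$$\sum_{s\le a}f_s\cos(\theta_is),\qquad\sum_{s\le a}f_s\sin(\theta_is)\qquad(i=1,2).$$
The whole network has at most $4K^2$ such numbers.

The network composes $O(K^2)$ maps, each with sup-norm Lipschitz constant and offset at most $2^{O(K)}N$. Hence these numbers are bounded by some $\Lambda=2^{\mathrm{poly}(K,\log N)}$, and later outputs are $\Lambda$-Lipschitz functions of them. Rounding them to multiples of $\eta/\Lambda$ gives the summary. ∎

**Consequences.** The selection lemma of Nishikawa & Suzuki asks for the value whose key has the largest inner product with the final query, assuming a gap $\delta$. For keys of dimension $d'$, it asserts that error $\epsilon$ is attainable with $K=\mathrm{poly}(d',\delta^{-1},\log V,\log\epsilon^{-1})$.

Take the $V=2^{d'}$ keys in $\{\pm1\}^{d'}$ with arbitrary values $\pm1$, and give the final token the zero key. For $d'\ge2$, querying any of the $V$ keys gives $\delta=2$. With $\epsilon=\eta=1/4$, a summary of $\mathrm{polylog}\,V$ bits would determine all $V$ values, which is impossible. One error in their proof is that the multidimensional kernel expansion has $N^d$ terms, in their notation, but is counted as having $N$.

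The same argument applies to their recall theorem when the correct word wins by a constant margin. For their copying theorem, take strings of length $\lfloor V/2\rfloor-1$, so that the window covers the entire generation. A successfully generated string is determined by the summary. Hence only $2^{\mathrm{polylog}V}$ strings over a fixed vocabulary can be copied with constant margin.

### C.2 Proof of Theorem 3.2(1)

Identify the words with $1,\dots,|\mathcal W|$. The first layer uses the constant filter $1$. It computes $t$ and the flag $\mathbf 1[t>n]$, the latter by counting COPY tokens. One channel of the second layer sums the flag. At every time $t>n$, this gives $j=t-n$ and hence $n$.

For each power of two $L\le V$, put $\zeta=e^{i\pi/L}$ and use the following channels.

**Second layer.** Feed $x_s$ if $L\le s<2L$ and $s\le n$, and feed zero otherwise. Use the filter $\zeta^{k^2}$ at lag $k$. At every time $r>n$, the output is
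$$A_r=\sum_{L\le s<2L,\ s\le n}x_s\,\zeta^{(r-s)^2}.$$

**Third layer.** Feed $\zeta^{-2nr}A_r$ if $n<r\le n+L$, and feed zero otherwise. Use the filter $\zeta^{-k^2}$.

Let $t=n+j$, with $L\le j<2L$ and $j\le n$. Since $t\ge n+L$, all $L$ inputs have arrived. The output is
$$C_t=\sum_{r=n+1}^{n+L}\sum_sx_s\,\zeta^{(r-s)^2-2nr-(t-r)^2}
=\sum_sx_s\,\zeta^{s^2-t^2}\sum_{r=n+1}^{n+L}\zeta^{2r(j-s)}.$$
As $|j-s|<L$, the inner sum vanishes unless $s=j$. Therefore
$$x_j=L^{-1}\zeta^{t^2-j^2}C_t. \tag{5}$$
The output FNN chooses $L$ from $j$, evaluates the real part of (5), and rounds. Each $L$ uses two real channels in the second layer and four in the third.

**Precision.** The right side of (5) is $L^{-1}$ times a sum of at most $L^2$ terms. Each term is a word multiplied by four numbers of modulus one. Approximate each of these numbers within $\eta=1/(60V|\mathcal W|)$. The result changes by at most
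$$L|\mathcal W|\big((1+\eta)^4-1\big)\le1/4,$$
so rounding remains exact.

The approximate phases have $O(\log(V|\mathcal W|))$ bits and are computed by Boolean circuits of polylogarithmic size. Appendix A now gives the size bound. Every channel has $O(\log(V|\mathcal W|))$ bits, which gives the bandwidth bound. ∎

### C.3 Proof of Theorem 3.2(2)

Let $m$ be the power of two with $V/4<m\le V/2$, and put $\lambda=\log|\mathcal W|$. Run the network on uniform words $x_1,\dots,x_m$, followed by $m$ copies of a fixed word. For $t\in(m,2m]$, let $X_t$ contain all states at time $t-1$ and all additive outputs at time $t$. Then $H(X_t)\le B$. By induction on $\ell$, the variable $X_t$ determines every $e^\ell_t$.

Let $J=(n,n+j]\subseteq(m,2m]$. Subtracting the terms with $s>n$ shows that $X_J=(X_t)_{t\in J}$ determines all messages $Y^\ell(n,J)$. These messages depend only on $x_{\le n}$. By Lemma A.1, they allow us to simulate $j$ steps of generation in the run where COPY arrives at time $n+1$. Hence $X_J$ determines $x_{\le j}$.

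For a power of two $j\le m$, partition $(m,2m]$ into intervals of length $j$, and put
$$E_j=\sum_{|J|=j}H(X_J\mid x_{\le j}).$$
We have $E_1\le m(B-\lambda)$. If $J$ has length $2j$ and halves $J',J''$, then
$$H(X_J\mid x_{\le2j})=H(X_J\mid x_{\le j})-j\lambda\le H(X_{J'}\mid x_{\le j})+H(X_{J''}\mid x_{\le j})-j\lambda.$$
Summing gives $E_{2j}\le E_j-m\lambda/2$. Since $E_m\ge0$,
$$B\ge\lambda\big(1+\tfrac12\log m\big)\ge\tfrac12\lambda\log V.\qquad∎$$

## D Proof of Theorem 3.3 and Corollary 3.4

Put $w=V^{\theta_M}$. Define $\tau^*_M=1$ and
$$(\tau^*_k)^\gamma=w\,\tau^*_{k+1}\qquad(0\le k<M). \tag{6}$$
Then $\tau_k^*=w^{\gamma^{-1}+\dots+\gamma^{-(M-k)}}$ decreases with $k$, and $(\tau_0^*)^\gamma=V$.

### D.1 Upper bounds

Take $\tau_0=N$ and $\tau_k=\lceil\tau_k^*\rceil$ for $k\ge1$. A token passes $T_0$ if it has a key. At most $V\le w\tau_1$ tokens do so. For $k\ge1$, a token with a key passes $T_k$ at time $r$ if $\|k_u-q_r\|_\infty\le\lceil\tau_k^\alpha\rceil$. By (1), every requested token is anticipated.

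The keys that pass $T_k$ during $2\tau_k$ consecutive times lie within distance $5\tau_k^\alpha$ of one point. Their number is at most
$$11^d\tau_k^\gamma\le22^dw\tau_{k+1}.$$
Apply Lemma 3.5 with $22^dw$ and failure probability $\epsilon/N$, and output the value of a listed record with key $q_t$. A union bound covers all times. Averaging over the input distribution fixes the random choices and proves part 1.

For Corollary 3.4, use two preliminary layers. The first detects whether COPY has appeared. The second computes the rank of each non-padding word before COPY, which serves as its key. It also computes the query $q_t=\max(t-n,0)$, capped at $V$. Condition (1) holds with $d=\alpha=1$. Apply the construction above with words as values and $M=\lceil\log V/\log\log V\rceil$. ∎

### D.2 Lower bounds

**The distribution.** Write the $V$ keys in a fixed order at times $1,\dots,V$, with independent uniform bits $v_1,\dots,v_V$. Identify each key with its position. All later tokens have an empty key and value zero.

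Put $\lambda_k=\min\{\lfloor L^{1/\alpha}\rfloor,\lfloor\tau_k^*\rfloor\}$ and $a_k=N-\lambda_k$. Then $V\le a_0\le\dots\le a_M=N-1$. Since $L^d\ge2^{-d}V$ and $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
$$\lambda_k^\gamma\ge4^{-d}(\tau_k^*)^\gamma. \tag{7}$$

Choose $\xi_0,\dots,\xi_{M-1}$ independently, with $\xi_k$ uniform on $\{0,\dots,\lfloor\lambda_k^\alpha/M\rfloor\}^d$. Set
$$q_t=\Big\lfloor\sum_{k=0}^{M-1}\frac{\max(t-a_k,0)}{\lambda_k}\,\xi_k\Big\rfloor,$$
where the floor is taken coordinatewise. Each coordinate is at most $\lambda_0^\alpha\le L$. During $\Delta$ steps, the $k$-th summand changes by at most
$$\frac{\lambda_k^\alpha}{M}\min\{\Delta/\lambda_k,1\}\le\frac{\Delta^\alpha}{M}.$$
Thus (1) holds.

The queries up to time $a_k$ depend only on $\xi_{<k}$. Since $q_N=\sum_k\xi_k$, every key $u$ satisfies
$$\mathbb P(q_N=u\mid\xi_{<k})\le M^d/\lambda_k^\gamma\qquad(0\le k<M). \tag{8}$$

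**One message per layer.** Define
$$Y_\ell=Y^\ell\big(a_{\ell-1},(a_\ell,N]\big).$$
It has at most $\lambda_\ell B_\ell$ bits and depends only on $v$ and $\xi_{<\ell-1}$.

We claim that $\xi,Y_1,\dots,Y_\ell$ determine the outputs of layers $1,\dots,\ell$ on $(a_\ell,N]$. By induction, the inputs of layer $\ell$ are known on $(a_{\ell-1},N]$, so Lemma A.1 proves the claim. In particular, $\xi,Y_1,\dots,Y_M$ determine $y_N$.

For fixed $\xi$, put
$$i_\ell(u)=I(v_u;Y_\ell\mid Y_{<\ell},v_{<u}).$$
This number depends only on $\xi_{<\ell-1}$. The chain rule gives $\sum_ui_\ell(u)\le\lambda_\ell B_\ell$. Since the values are independent, it also gives
$$I(v_u;y_N)\le I(v_u;Y_{\le M}\mid v_{<u})=\sum_\ell i_\ell(u).$$
Take $u=q_N$ and average over $\xi$. By (6), (7) and (8),
$$\mathbb E_\xi\,I(v_{q_N};y_N)\le\sum_{\ell=1}^M\frac{M^d\lambda_\ell B_\ell}{\lambda_{\ell-1}^\gamma}\le\frac{(4M)^dB}{w}.$$
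By Lemma A.2 and Jensen's inequality, success probability $2/3$ requires the left side to be at least $1/18$. This proves part 2.

For part 3, use the distribution with $M=1$ and a network of any depth. Let $Y$ contain the messages $Y^\ell(a_0,(a_0,N])$ of all layers. It does not depend on $\xi_0$, so (7) and (8) give
$$\mathbb E_\xi I(v_{q_N};y_N)\le\frac{4^d}{V}\sum_uI(v_u;Y)\le\frac{4^dH(Y)}V.$$
In general $H(Y)\le V^{1/\gamma}B$. For a purely recurrent network, $H(Y)\le B$. ∎

**Sharpness of the depth factor in Theorem 4.3.** Take $d=\alpha=1$ and $N=2V$ a power of two, and keep only the last request. Include in $z_t$ the key, the query and every $\xi_k$ with $a_k<t$. Assumption 4.2 then holds, and the proof of part 2 is unchanged.

In a window of scale $\tau$, at most $5\tau$ keys have positive forecast. The request is therefore $w'$-surprising there with probability at most $5/w'$. Hence $\sigma(w')\le10\log N/w'$, while depth $M$ requires $B\gtrsim N^{1/M}/M$.

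## E Proof of Theorem 4.3

### E.1 Lower bound

Fix $z$ and a window $W$ of scale $\tau$ starting after time $a$. Let $Y_W$ contain the messages $Y^\ell(a,W)$ of all layers. For $u\le a$, put $i_W(u)=I(v_u;Y_W)$. This number depends on $z$ only through $z_{\le a}$. Since the values are independent,
$$\sum_{u\le a}i_W(u)\le H(Y_W)\le2\tau B. \tag{9}$$

For a request $t$, put $\iota_t=I(v_{p_t};y_t)$, again with $z$ fixed. Suppose that $t\in W$ and $p_t\le a$. By Lemma A.1, the output $y_t$ is a function of $Y_W$ and $v_{>a}$. The latter is independent of $(v_{p_t},Y_W)$, so $\iota_t\le i_W(p_t)$.

Let $m_W$ be the expected number of requests in $W$ given $z_{\le a}$. By (9),
$$\mathbb E\Big[\sum_{t\text{ surprising in }W}\iota_t\ \Big|\ z_{\le a}\Big]\le m_W\sum_{u\le a:\ \pi_W(u)<1/(w\tau)}\pi_W(u)\,i_W(u)\le\frac{2Bm_W}{w}.$$

The window of scale $N$ has $a=0$ and causes no surprise. At each of the other $\log N$ scales, a time lies in at most two windows. Summing over these windows gives
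$$\mathbb E\sum_{t\text{ surprising}}\iota_t\le\frac{4RB\log N}{w}.$$
Given $z$, Lemma A.2 shows that request $t$ is answered incorrectly with probability at least $\kappa-\sqrt{\iota_t/2}$. The Cauchy–Schwarz inequality yields
$$\mathrm{err}\ge\kappa\sigma(w)-\frac1R\,\mathbb E\sum_{t\text{ surprising}}\sqrt{\iota_t/2}\ \ge\ \kappa\sigma(w)-\sqrt{\frac{2B\log N}{w}}.\qquad∎$$

### E.2 Upper bound

Take $\tau_k=2^{\lceil(1-k/M)\log N\rceil}$, so that $\tau_k/\tau_{k+1}\le2N^{1/M}$. For a time $r$, let $a$ be the largest multiple of $\tau_k$ below $r$, and let $W=(a,a+2\tau_k]\cap[N]$. Define
$$T_k(u,r)=\mathbf 1\Big[u>a\ \text{ or }\ \pi_W(u)\ge\frac1{w\tau_k}\Big].$$
Every token passes $T_0$.

**The tests are computable.** By Assumption 4.2, it suffices to have $z_a$ available at time $r$. For each $k\ge1$, add channels to the first layer that are fed $z_s$ at the multiples $s$ of $\tau_k$. Give them the filter that equals $1$ at lags $1,\dots,\tau_k$. Their output at time $r$ is $z_a$ whenever $a>0$.

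**Few tokens pass.** During a block $(a,a+\tau_k]$, at most $\tau_k$ tokens pass because $u>a$. At most $w\tau_k$ others pass, because the forecasts sum to at most one. Any $2\tau_k$ consecutive times meet at most three blocks. The number of tokens passing during these times is thus at most
$$6w\tau_k\le12wN^{1/M}\tau_{k+1}.$$

**Unsurprising requests are anticipated.** If $r\in(t-\tau_k,t]$, the window used by $T_k(\cdot,r)$ contains $t$. If $t$ is not $w$-surprising, then $p_t$ passes this test by Definition 4.1.

Apply Lemma 3.5 with $12wN^{1/M}$ in place of $w$, and with records of $O(\log(N|\mathcal Z||\mathcal V|))$ bits. At time $t$, output $v_u$ if the list contains a record with $p_t=u$. Otherwise, output a fixed symbol.

Delivery does not depend on the values, so the fixed symbol is wrong with probability $\kappa$. An unsurprising request is undelivered with probability at most $\epsilon$. The expected error of the random network is therefore at most $\kappa\sigma(w)+\epsilon$, and some fixed choice of its primes and hash functions attains this bound. The bandwidth and size bounds follow from Lemma 3.5. ∎
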